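# Second-Order Graph Tikhonov Layers in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tikhonov layer of Tremblay, Ricaud and Bianchi propagates features by solving a linear system in $p(L)+Q$. Here $L$ is the normalized Laplacian, $p$ is a learned filter and $Q$ is a learned diagonal matrix. For filters of degree one, fast Laplacian solvers apply. Degree two contains biharmonic interpolation from an arbitrary set of nodes, which these solvers do not cover. We prove that, on every unweighted graph with $m$ edges, every layer of degree two can be evaluated to accuracy $\varepsilon$ in time $m^{1+o(1)}\log(1/\varepsilon)$, whatever the learned parameters. The same bound holds for $L^2+Q$ and all its invertible principal submatrices. The main step is a compression theorem: for every $t\ge1$, the Gram matrix of the graph's Poisson kernel, shifted by $tI$, is reproduced up to a constant factor by a network with $\tilde O(m/\sqrt t)$ edges. We build this network by partially revealing random spanning trees, and we control the error with four weighted energy inequalities.

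## 1 Introduction

Many methods of graph learning balance data observed on the nodes against a smoothness prior. Let $\mathcal G$ be a graph with adjacency matrix $W$, degree matrix $D=\mathrm{diag}(d_i)$ and normalized Laplacian $L=I-D^{-1/2}WD^{-1/2}$. Tremblay, Ricaud and Bianchi [1] made this balance into a neural network layer,

$$
(p(L)+Q)^{-1}Qx=\arg\min_{z}\ \sum_i q_i(x_i-z_i)^2+z^\top p(L)z ,
\tag{1}
$$

in which the filter $p$ and the node weights $Q=\mathrm{diag}(q_i)$ are learned and then read as an explanation.

**Research questions.** The layer is attractive because one application can reach the whole graph. Its authors identify the cost of that reach as a limitation. Each step of their conjugate gradient solver moves information by $\deg p$ hops, so a long-range instance can take quadratic time. They point to random-walk estimators as a remedy, but these are available only for $p(L)=L$. Can a layer with a higher-order filter be evaluated in essentially linear time, for every $Q$ that training may produce?

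The first case is already a classical problem. Systems in $L^2$ need two Laplacian solves, and systems in $L+Q$ need one. But $L^2+Q$ is not diagonally dominant, and since $L$ and $Q$ do not commute, it has no evident factorization into Laplacians. When the $q_i$ take the values $0$ and $\infty$, it describes a clamped plate whose shape is an arbitrary graph.

**Proposed contribution.** We answer the question for degree two. Write $N=\sum_i d_i$ for the volume, so that $N=2m$ for an unweighted graph with $m$ edges. Isolated nodes are discarded. Running times count arithmetic operations on real numbers.

**Theorem 1.1.** *Let $\mathcal G$ be an undirected graph with edge weights at least $1$, loops allowed. Let $Q\succeq0$ be diagonal, and let $p$ have one of the forms*

- *(a) $p(\lambda)=c_0+c_1\lambda+c_2\lambda^2$ with $c_0,c_1,c_2\ge0$;*
- *(b) $p(\lambda)=\theta_0(2-\lambda)^2+\theta_1\lambda(2-\lambda)+\theta_2\lambda^2$ with $\theta_0,\theta_1,\theta_2>0$.*

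*Let $P$ be $p(L)+Q$ or a principal submatrix of it, and suppose that $P$ is invertible. There is a randomized preprocessing step, of cost $N^{1+o(1)}$, that succeeds with probability at least $1-1/N$. When it succeeds, for every $y$ and every $\varepsilon\in(0,\frac12]$ one can compute $z$ with*

$$
\|z-P^{-1}y\|_P\le\varepsilon\,\|P^{-1}y\|_P
$$

*in time $N e^{O(\sqrt{\log N})}\log(1/\varepsilon)$.*

Here $\|z\|_P^2=z^\top Pz$. Form (b) is the Bernstein parametrization of [1] in degree two. It includes homophilic, heterophilic and band filters.

**Additional properties.** The bounds do not depend on $Q$, on the coefficients of $p$, or on the diameter of the graph. They do depend on the edge weights, through $N$.

The proof reduces the problem to a system in $I+H^\top H$, where $H$ is a Poisson kernel: it describes where a killed random walk ends. We precondition this system by $tI+H^\top H$ for increasing values of $t$. Level $t$ is visited about $\sqrt t$ times, so we can afford to represent it by about $N/\sqrt t$ edges. Theorem 3.3 shows that this many suffice, up to logarithmic factors.

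## 2 Related works

**Laplacian solvers and their limits.** Nearly-linear time solvers exist for diagonally dominant matrices [2, 3]. Comparable results hold for connection Laplacians [4], directed Laplacians [5] and random-walk polynomials that are themselves Laplacians [6]. Several slightly larger classes are as hard as general linear systems [7], for which the known worst-case bounds are at least quadratic [8]. Powers of $L$ can be inverted by repeated solves, and [10] uses this to build kernels at a cost of several solves per selected node. We know of no earlier almost-linear bound for $L^2+Q$ on general graphs. A trace argument in the manner of [9] gives the exponent $4/3$ (Remark 1).

**Biharmonic problems.** The reduction of the plate problem to an equation on the boundary goes back to Glowinski and Pironneau [11]. Preconditioning by a squared Laplacian is studied in [12], and absorbing the diagonal term into that square is the matching idea of [13]. Proposition 3.1 adapts these ideas. Optimal solvers such as [14] rely on the geometry of a mesh, which a general graph lacks. Our outer iteration follows the recursive preconditioning of [2], with a chain of increasing shifts as in [15].

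**Random trees and sparsification.** Random spanning forests give unbiased estimators of first-order Tikhonov smoothing [16]. The closest technique to ours is that of Li and Schild [17]. They reveal a random spanning tree on batches of weakly interacting edges, so that the Green matrix evolves as a martingale. We borrow this mechanism, including edge splitting and the use of flow localization [19] and sketching to choose the batches.

Their theorem preserves a $d$-dimensional subspace to relative error $\epsilon$ with $\tilde O(d/\epsilon^2)$ edges. This is not enough here, because we need the potential at every node, and the required error $\sqrt t$ can be polynomially smaller than $\|H\|$. The new ingredient is a variance bound that does not involve $\|H\|$. It uses a Caccioppoli-type inequality and the landscape function of [20].

## 3 Methodology

We assume that $N$ exceeds an absolute constant and write $\Lambda=\log N$. The notation $\tilde O$ hides powers of $\Lambda$. The letters $c,C$ denote positive absolute constants, and $X\approx Y$ means $cY\preceq X\preceq CY$. A *solver* for $P$ is a procedure that multiplies by a fixed symmetric matrix $Z\approx P^{-1}$. Proofs are in Appendix A. The imported results (F1)–(F6) are stated in Appendix B.

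### 3.1 Theoretical properties

**Proposition 3.1 (Reduction to Poisson kernels).** *To prove Theorem 1.1 it suffices to build, in time $N^{1+o(1)}$ and with failure probability at most $N^{-2}$, a solver of cost $Ne^{O(\sqrt\Lambda)}$ for $I+T$, where*

$$
T=\sum_{h=0}^{J}\omega_h H_h^\top H_h,\qquad H_h=(L+\Gamma+\nu_hI)^{-1}\Gamma .
\tag{2}
$$

*Here $J=O(\Lambda)$, the $\omega_h>0$ sum to $1$, $\nu_h\in[0,1]$, and $\Gamma=\mathrm{diag}(\gamma_i)$ with $N^{-5}/2\le\gamma_i\le1$.*

Each $H_h$ is the response of an electrical network, in the following sense.

**Definition 3.1 (Network).** A *network* $\mathcal N$ is a connected loopless multigraph on $V\cup\{o\}$ with $|V|\le N$. The node $o$ is the *ground*, and edges that avoid it are *inner*. The network carries:

- conductances $w_e>0$, with resistances $r_e=1/w_e$;
- masses $m_i\ge0$ on $V$, with $\sum_i m_i\le N$;
- a set $S\subseteq V$ of *sources*. Each $i\in S$ has a *protected* edge to $o$, of conductance $g_i$, and a strength $0<\sigma_i\le\min(g_i,\sqrt{g_i})$.

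Functions on $V$ are extended by $0$ at $o$. For $e=ij$ put $\nabla_ef=f_i-f_j$. Define the grounded Laplacian $K$ by $f^\top Kf=\sum_ew_e(\nabla_ef)^2$, and let $G=K^{-1}$ and $M=\mathrm{diag}(m_i)$. Let $B\in\mathbb R^{V\times S}$ have entries $B_{ii}=\sigma_i$ and zeros elsewhere. The *response* of $\mathcal N$ is

$$H=M^{1/2}GB .$$

**Definition 3.2 (Admissibility).** For $\ell\ge1$, a network is *$\ell$-admissible* if:

1. every inner edge has $r_e\le\ell$;
2. every inner edge $e=ij$ can be given shares $m_{e,i},m_{e,j}\ge0$ with $m_{e,i}+m_{e,j}\ge r_e$, so that $\sum_em_{e,i}\le m_i$ for every $i$;
3. $\sum_er_e\le N^7$, the sum being over all edges.

Condition 2 says that an edge carries at least as much mass as it has length. This is the property of unweighted graphs that the compression uses and preserves.

**Proposition 3.2 (Few columns matter).** *For each $H_h$ one can compute, in time $\tilde O(N)$, node sets $S_t$ that decrease with $t\ge1$ and satisfy $|S_t|\le2N/t$. The columns of $H_h$ outside $S_t$ form a matrix of norm at most $\sqrt{2t}$. The columns in $S_t$ form the response of a $1$-admissible network with at most $2N$ edges.*

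The main structural result reduces the number of edges as well.

**Theorem 3.3 (Compression).** *Let $1\le t\le2N$. Let $\mathcal N$ be a $1$-admissible network with at most $2N$ edges and at most $2N/t$ sources. In time $N^{1+o(1)}$, with probability at least $1-N^{-5}$, one can compute a network $\mathcal N'$ that has the same sources, has $O(N\Lambda^{16}/\sqrt t)$ edges, and satisfies condition 3 and*

$$
tI+H'^\top H'\approx tI+H^\top H .
$$

To prove it, we measure how much each edge matters. Let $\chi_e$ be the vector with $\chi_e^\top f=\sqrt{w_e}\,\nabla_ef$, and put

$$
\alpha_e=M^{1/2}G\chi_e,\qquad \beta_e=B^\top G\chi_e,\qquad Y_{ee'}=\chi_e^\top G\chi_{e'},\qquad \tau_e=Y_{ee}.
$$

Changing $w_e$ changes $H$ by a multiple of $\alpha_e\beta_e^\top$. For an edge set $F$, the matrices $\chi_F,\alpha_F,\beta_F$ have the corresponding vectors as columns.

Let $\delta_i$ be the shortest-path distance from $i$ to $o$, with lengths $r_e$. Let $u=GM\mathbf 1$ be the landscape function. Each edge $e=ij$ receives two scales,

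$$
\Delta_e=\ell+\delta_i+\delta_j,\qquad U_e=1+u_i+u_j .
$$

**Proposition 3.4 (Energy inequalities).** *In an $\ell$-admissible network, for all $x\in\mathbb R^S$ and all $\Delta,U\ge1$:*

1. $\displaystyle\sum_{e:\,\Delta_e\le\Delta}\|\alpha_e\|^2\le N\Delta$;
2. $\displaystyle\sum_e\Delta_e(\beta_e^\top x)^2\le2\|x\|\,\|Hx\|+3\ell\|x\|^2$;
3. $\displaystyle\sum_eU_e\|\beta_e\|^2\le3N$;
4. $\|\alpha_F\|^2\le5U$ *whenever $U_e\le U$ for all $e\in F$.*

Matrix concentration for a sum of terms $\pm\alpha_e\beta_e^\top$ involves two variances. The first is controlled by the product of (1) and (2), in which $\Delta$ cancels. The second is controlled by the product of (3) and (4), in which $U$ cancels. The factor $\sqrt t$ in Theorem 3.3 comes from $2\|x\|\|Hx\|\le(t\|x\|^2+\|Hx\|^2)/\sqrt t$.

### 3.2 Implementation details

**Parameters.** With large constants $C_1,C_2$, set

$$
R=\lceil C_1\Lambda^6\rceil,\qquad \zeta=\frac1{4R},\qquad \ell=\zeta\sqrt t,\qquad k_0=\frac{C_2N\Lambda^4}{\zeta\ell}.
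$$

If $\ell<1$ then $k_0>2N$, and there is nothing to compress. Otherwise we perform at most $R$ rounds, stopping once the number $k$ of edges is at most $k_0$. We track the norm

$$\|x\|_{\mathcal N}^2=\|Hx\|^2+t\|x\|^2 .$$

A node is *blocked* if it is a source, has mass above $\ell$, or meets an inner edge with $r_e>\ell/2$. It is *free* if it is not blocked and meets at most two edges.

**Elimination rounds.** If at least $k/100$ nodes are free, choose greedily an independent set containing a third of them, and remove each chosen node. If the node has two distinct neighbours, its two edges become one edge with the sum of their resistances. Otherwise its edges are deleted. Its mass moves to a neighbour in $V$, or is discarded if there is none.

**Tree rounds.** If fewer than $k/100$ nodes are free, we first select a batch of edges.

**Proposition 3.5 (Selection).** *Suppose that $k>k_0$ and that fewer than $k/100$ nodes are free. In time $\tilde O(N)$ one can find numbers $\Delta,U\ge1$ and a random set $F$ of unprotected edges, with $\mathbb E|F|\ge ck/\Lambda^5$, such that every $e\in F$ satisfies:*

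1. $\tau_e\le0.9$ *and* $\sum_{e'\in F\setminus\{e\}}|Y_{ee'}|\le0.01$;
2. $\Delta/2\le\Delta_e\le\Delta$ *and* $U/4\le U_e\le U$;
3. $\|\alpha_e\|^2\le C\Lambda^2N\Delta/k$ *and* $\|\beta_e\|^2\le C\Lambda^2N/(Uk)$.

We then draw a spanning tree with probability proportional to the product of its conductances. Each $e\in F$ in the tree has its conductance doubled. Each $e\in F$ outside the tree is doubled or deleted according to an independent fair coin.

**Proposition 3.6 (Effect of a round).** *Every round preserves the sources and $\ell$-admissibility, and removes at least $ck/\Lambda^5$ edges in expectation. With probability at least $1-N^{-20}$, the new network $\mathcal N'$ satisfies*

$$
\big|\,\|x\|_{\mathcal N'}-\|x\|_{\mathcal N}\big|\le\zeta\|x\|_{\mathcal N}\qquad\text{for all }x .
$$

**The multilevel solver.** Let $\kappa=e^{\sqrt\Lambda}$. For $t=1,\kappa,\kappa^2,\dots$ we compress every $H_h$, which yields a matrix $T_t\approx tI+T$. We solve in $T_t$ by Chebyshev iteration, preconditioned by the solver for $T_{\kappa t}$.

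**Remark 1.** The proof of Proposition 3.2 shows that $\operatorname{tr}T\le N$. So at most $N^{1/3}$ eigenvalues of $T$ exceed $N^{2/3}$, and conjugate gradients on $I+T$ converge in $\tilde O(N^{1/3})$ steps, as in [9]. Compression is what removes this polynomial factor.

## 4 Consequences

The costs below are for unweighted graphs with $m$ edges.

**Evaluating and training the layer.** By [1], the forward pass needs one solve in $p(L)+Q$ per feature, and the backward pass needs one more. For degree two and $d$ features, all these solves cost $d\,m^{1+o(1)}\log(1/\varepsilon)$. Now suppose that a filter of higher degree lies between $p_2$ and $\rho\,p_2$ on $[0,2]$, for a quadratic $p_2$ covered by Theorem 1.1 and a known $\rho$. By (F2), the same bound holds with an extra factor $\sqrt\rho\,\deg p$.

**Splines and semi-supervised learning.** Minimizing $\|Lz\|^2$ with $z$ prescribed on some nodes requires a solve in a principal submatrix of $L^2$. Second-order graph splines [22] and second-order iterated Laplacian learning [21], with the normalized Laplacian, therefore take almost-linear time for any number of labels.

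**Gaussian processes.** A graph Matérn prior [23] with precision $(aI+L)^2$, $a>0$, has posterior precision $a^2I+2aL+L^2+Q$, where $Q$ holds the noise precisions of the observed nodes. Its posterior mean is computable in almost-linear time, for every length scale and every pattern of observations.

**The combinatorial Laplacian.** Adding loops until every degree equals $d_{\max}$ turns $L$ into $(D-W)/d_{\max}$. Hence, on $n$ nodes, $(D-W)^2+Q$ can be solved in time $(nd_{\max})^{1+o(1)}\log(1/\varepsilon)$. This is almost linear on graphs of bounded degree.

## 5 Concluding remarks

Up to a factor $m^{o(1)}$, a second-order Tikhonov layer on an unweighted graph costs no more than one step of message passing, however far it reaches. The result has three limits. It does not cover general filters of degree three or more, such as the degree-five filters trained in [1]. On weighted graphs its cost is governed by the volume rather than the number of edges. Finally, it is asymptotic and stated in real arithmetic: the logarithmic factors are large, and we report no experiments. It would be useful to know whether a simpler coarsening rule, guided by Proposition 3.4, works well in practice.

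## A Proofs

We use the standard facts $0\le G_{ij}\le G_{ii}\le\delta_i$, which follow from the maximum principle and Rayleigh monotonicity. We write $\mathcal E(f)=f^\top Kf$, and $\bar f_e=(f_i+f_j)/2$ for $e=ij$.

The randomized routines of Appendix B are called $\tilde O(1)$ times, and each fails with probability at most $N^{-20}$. We analyse an idealized algorithm in which a failed output is replaced by an exact one and trees have their exact law. It can be coupled to agree with the real algorithm with probability at least $1-N^{-10}$.

**Lemma A.1.** *Let $0\preceq P_0\preceq6\vartheta I$, and let $Q\succeq0$ be diagonal with $q_i\ge\vartheta$ on a set $\mathcal I$. Then $P_0+Q\approx\mathrm{diag}\big((P_0+Q)_{\mathcal I^c\mathcal I^c},\,Q_{\mathcal I\mathcal I}\big)$.*

*Proof.* Write $x=x'+x''$, with $x'$ supported on $\mathcal I^c$ and $x''$ on $\mathcal I$. The norms $\|P_0^{1/2}x\|$ and $\|P_0^{1/2}x'\|$ differ by at most $\|P_0^{1/2}x''\|\le\sqrt6\,\|Q^{1/2}x''\|$. This gives both comparisons. ∎

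### Proof of Proposition 3.1

Multiplying by $P$ costs $O(N)$. By (F2), it is therefore enough to build a solver for $P$.

*Step 1: principal submatrices.* On the deleted indices, set $q_i$ equal to a positive upper bound for $p$ on $[0,2]$. By Lemma A.1, the corresponding block of a solver for the new full matrix is a solver for the submatrix.

*Step 2: form (b).* Put $\tilde W=I-L$. We distinguish three cases.

If $\theta_2$ is the largest coefficient, then $p\approx\theta_0+\theta_1\lambda+\theta_2\lambda^2$ on $[0,2]$, as one checks separately for $\lambda\le1$ and $\lambda\ge1$. This has form (a).

If $\theta_0$ is the largest, use the bipartite double cover, with node weights $\mathrm{diag}(Q,Q)$. It has volume $2N$, and its Laplacian acts on vectors $(x,-x)$ as $2I-L$. Apply the previous case to the filter $p(2-\lambda)$ and restrict to these vectors.

If $\theta_1$ is the largest, then $p\approx\theta_0(2-\lambda)+\theta_1\lambda(2-\lambda)+\theta_2\lambda$. So $P$ is equivalent to the Schur complement, onto the first block, of

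$$
\begin{pmatrix}\theta_0(I+\tilde W)+\theta_2(I-\tilde W)+\theta_1I+Q&-\theta_1\tilde W\\-\theta_1\tilde W&\theta_1I\end{pmatrix}.
$$

Multiplied on both sides by $\mathrm{diag}(D,D)^{1/2}$, this matrix is diagonally dominant, and (F1) applies.

*Step 3: normalizing form (a).* Absorb $c_0$ into $Q$. If $c_2\le c_1$, then $P\approx c_1L+Q$ and (F1) applies. Otherwise rescale so that $P=P_0+Q$, with $P_0=L^2+bL\preceq6I$ and $0\le b<1$. We now reduce to the case $N^{-5}\le q_i\le1$.

Consider one connected component, and let $\phi$ be its unit null vector, so that $\phi_i^2\ge1/N$. If $x\perp\phi$, then $f=D^{-1/2}x$ has weighted mean zero. Cauchy–Schwarz along a path gives $\max_if_i^2\le N\,x^\top Lx$, hence $\|x\|^2\le N^2x^\top Lx$. Thus $P_0\succeq N^{-4}I$ on $\phi^\perp$.

Suppose that all $q_i\le N^{-4}$ on the component. For $x=a\phi+x'$ with $x'\perp\phi$, we have $\|Q^{1/2}x'\|\le\|P_0^{1/2}x\|$. Therefore

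$$
P_0+Q\approx P_0+(\phi^\top Q\phi)\,\phi\phi^\top\approx Z(P_0+N^{-4}I)Z,
\tag{3}
$$

where $Z$ multiplies $\phi$ by $N^2(\phi^\top Q\phi)^{1/2}>0$ and fixes $\phi^\perp$. So we may replace $Q$ by $N^{-4}I$ on this component.

Suppose instead that some $q_i>N^{-4}$. Applying (3) to $\min(Q,N^{-4}I)$ gives $P\succeq cN^{-5}I$. So we may add $N^{-5}I$ to $Q$.

Finally, Lemma A.1 gives $P_0+Q\approx Z(P_0+\min(Q,I))Z$ with $Z=\max(Q,I)^{1/2}$. This removes the entries above $1$.

*Step 4: the Poisson kernels.* Define $\gamma_i>0$ by $\gamma_i^2+b\gamma_i=q_i$, so that $q_i/2\le\gamma_i\le1$. Put $A=L+\Gamma$ and $X=A^2+bA$. Then $P=L^2+\Gamma^2+bA$. Since $A^2\preceq2L^2+2\Gamma^2$ and $L^2\preceq2A^2+2\Gamma^2$, we have $P\approx X+\Gamma^2$. The Woodbury identity gives

$$
(X+\Gamma^2)^{-1}=X^{-1}-X^{-1}\Gamma(I+T_*)^{-1}\Gamma X^{-1},\qquad T_*=\Gamma X^{-1}\Gamma .
$$

We have $X^{-1}=A^{-1}(A+bI)^{-1}$ and $\frac12N^{-5}I\preceq A\preceq3I$. By (F1), we can apply symmetric approximations of $X^{-1}$ and $T_*$ in time $\tilde O(N)$, with operator-norm error $N^{-C}$ for any constant $C$. Given a solver for $I+T_*$, (F2) gives $(I+T_*)^{-1}$ to such accuracy with $O(\Lambda)$ calls. All factors above have norm $N^{O(1)}$, and $(X+\Gamma^2)^{-1}\succeq I/13$. So we obtain a solver for $P$.

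It remains to note that

$$
T_*=\int_0^1\Gamma(A+\theta bI)^{-2}\Gamma\,d\theta .
$$

Take $J=\lceil\log_2(2N^5)\rceil$ and $\nu_h=2^{-h}b$. Split $[0,1]$ into the intervals $[2^{-h-1},2^{-h}]$ for $h<J$ and the last interval $[0,2^{-J}]$, and let $\omega_h$ be their lengths. For $\theta$ in interval $h$ and $\lambda$ an eigenvalue of $A$, the ratio $(\lambda+\theta b)/(\lambda+\nu_h)$ lies in $[\frac12,1]$. Hence $T\preceq T_*\preceq4T$. ∎

### Proof of Proposition 3.2

Take the non-loop edges of $\mathcal G$ as inner edges. Give each node $i$ the mass $m_i=d_i$, an edge to $o$ of conductance $g_i=d_i(\gamma_i+\nu_h)$, and the strength $\sigma_i=\sqrt{d_i}\,\gamma_i$. Since $d_i\ge1$ and $\gamma_i\le1$, we have $\sigma_i\le\min(g_i,\sqrt{g_i})$.

Here $K=D^{1/2}(L+\Gamma+\nu_hI)D^{1/2}$. So for any choice of $S$, the response consists of the columns of $H_h$ indexed by $S$. The network is $1$-admissible, with shares $m_{e,i}=w_e\ge1\ge r_e$ and total resistance at most $N+2N^6$.

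Because $K\mathbf 1=g$, we have $\sum_jG_{ij}d_j\gamma_j\le1$. Cauchy–Schwarz then gives

$$\Big(\sum_jG_{ij}\sigma_jx_j\Big)^2\le\sum_jG_{ij}\gamma_jx_j^2 .$$

Multiplying by $m_i$ and summing over $i$ yields

$$
\|H_hx\|^2\le\sum_j\gamma_ju_j\,x_j^2,\qquad\text{where}\qquad\sum_j\gamma_ju_j\le\sum_jg_ju_j=\mathbf 1^\top Ku=N .
$$

Use (F1) to estimate every $\gamma_ju_j$ to within $\frac12$. Let $S_t$ be the set of nodes whose estimate is at least $t$. These nodes have $\gamma_ju_j\ge t/2$, and all others have $\gamma_ju_j\le2t$. Both claims follow. ∎

### Proof of Proposition 3.4

We start with two observations. First, if $f=GBx$, then

$$\mathcal E(f)=\sum_{i\in S}\sigma_ix_if_i\le\|x\|\Big(\sum_{i\in S}g_if_i^2\Big)^{1/2}\le\|x\|\,\mathcal E(f)^{1/2},$$

so that

$$
\mathcal E(f)\le\|x\|^2 .
\tag{4}
$$

Second, for any functions $\varphi,a$ on $V\cup\{o\}$ and any edge $e=ij$, the product rule $\nabla_e(a\varphi)=\bar a_e\nabla_e\varphi+\bar\varphi_e\nabla_ea$ gives the Picone-type identity

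$$
2\,\nabla_e\varphi\,\nabla_e(a\varphi)-\nabla_e(\varphi^2)\,\nabla_ea=(a_i+a_j)(\nabla_e\varphi)^2 .
\tag{5}
$$

*(1).* This is a level-set bound like [19, Proposition 2.5]. Fix a node $z$, let $f$ be column $z$ of $G$, and put $\varphi=\min(f,\Delta)$. Since $f_i\le\delta_i$, we have $\nabla_e\varphi=\nabla_ef$ whenever $\Delta_e\le\Delta$. On every edge, $\nabla_e\varphi\,\nabla_ef\ge0$. Hence

$$
\sum_{e:\,\Delta_e\le\Delta}w_e(\nabla_ef)^2\le\varphi^\top Kf=\varphi_z\le\Delta .
$$

Multiply by $m_z$ and sum over $z$.

*(2).* Let $f=GBx$, so that $\beta_e^\top x=\sqrt{w_e}\,\nabla_ef$. Testing $Kf=Bx$ against the function $\delta f$ gives

$$
\sum_{e\text{ inner}}w_e\bar\delta_e(\nabla_ef)^2+\sum_{e=io}w_e\delta_if_i^2=\sum_{i\in S}\sigma_i\delta_ix_if_i-\sum_{e\text{ inner}}w_e\bar f_e\,\nabla_e\delta\,\nabla_ef .
$$

For a source, $\sigma_i\le g_i$ and $g_i\delta_i\le1$. Therefore $\sigma_i\delta_ix_if_i\le\frac12x_i^2+\frac12g_i\delta_if_i^2$. The last term is absorbed by half of the second sum on the left. The other half of that sum equals $\sum_{e=io}w_e\bar\delta_e(\nabla_ef)^2$. Since $w_e|\nabla_e\delta|\le1$, we obtain

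$$
\sum_ew_e\bar\delta_e(\nabla_ef)^2\le\tfrac12\|x\|^2+\sum_{e\text{ inner}}|\bar f_e|\,|\nabla_ef| .
$$

Now $|\bar f_e|\le\min(|f_i|,|f_j|)+\frac12|\nabla_ef|$. Condition 2 of admissibility gives

$$\sum_{e\text{ inner}}r_e\min(f_i^2,f_j^2)\le\sum_im_if_i^2=\|Hx\|^2 .$$

By Cauchy–Schwarz, condition 1 and (4),

$$\sum_{e\text{ inner}}|\bar f_e|\,|\nabla_ef|\le\|Hx\|\,\|x\|+\tfrac\ell2\|x\|^2 .$$

The claim follows from $\Delta_e=\ell+2\bar\delta_e$, (4) and $\ell\ge1$.

*(3).* Fix $z\in S$ and let $f$ be column $z$ of $GB$. Coordinate $z$ of $\beta_e$ is then $\sqrt{w_e}\,\nabla_ef$. We have $\mathcal E(f)\le1$ by (4), and $f_z\le\sigma_z/g_z\le1$. Sum (5) over the edges with weights $w_e$, taking $\varphi=f$ and $a=u$:

$$
\sum_{e=ij}w_e(u_i+u_j)(\nabla_ef)^2=2\sigma_zu_zf_z-\sum_im_if_i^2\le2g_zu_z .
$$

Finally sum over $z\in S$, using $|S|\le N$ and $\sum_{z\in S}g_zu_z\le\mathbf 1^\top Ku\le N$.

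*(4).* Let $f=GM\psi$ with $\sum_im_i\psi_i^2\le1$. It suffices to show that $\sum_{e\in F}w_e(\nabla_ef)^2\le5U$.

Put $\varphi=f/(u+U)$. Summing (5) with $a=u+U$, which equals $U$ at $o$, gives

$$
2U\,\mathcal E(\varphi)\le2\varphi^\top Kf-(\varphi^2)^\top Ku=\sum_im_i(2\varphi_i\psi_i-\varphi_i^2)\le1 .
$$

Orient each $e=ij\in F$ so that $j\in V$. Then $\nabla_ef=(u_i+U)\nabla_e\varphi+\varphi_j\nabla_eu$ and $u_i,u_j\le U$. Therefore

$$
\sum_{e\in F}w_e(\nabla_ef)^2\le8U^2\mathcal E(\varphi)+2\sum_j\mu_j\varphi_j^2\le4U+2\sum_j\mu_j\varphi_j^2,
$$

where $\mu_j$ is the sum of $w_e(\nabla_eu)^2$ over the edges of $F$ that meet $j$. By Cauchy–Schwarz, $f_j^2\le u_j\,(GM\psi^2)_j$. Hence $\varphi_j^2\le(GM\psi^2)_j/(4U)$.

It remains to bound $G\mu$. The function $\Theta(y)=U^2-(U-y)_+^2$ is concave and nondecreasing, with $\Theta(0)=0$. We have

$$
(K\Theta(u))_j=\Theta'(u_j)\,m_j+\sum_{e=ij}w_e\big[\Theta(u_j)+\Theta'(u_j)(u_i-u_j)-\Theta(u_i)\big].
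$$

Every bracket is nonnegative, and it equals $(\nabla_eu)^2$ when $e\in F$. So $K\Theta(u)\ge\mu$ entrywise, and $G\mu\le\Theta(u)\le U^2$. Thus

$$\sum_j\mu_j\varphi_j^2\le\frac{(G\mu)^\top M\psi^2}{4U}\le\frac U4 ,$$

and the total is at most $4.5\,U$. ∎

### Proof of Proposition 3.5

*Many edges have small leverage.* There are at most $2N/t\le N/\ell$ sources, and at most $N/\ell$ nodes of mass above $\ell$. The inner edges have total resistance at most $N$, so at most $4N/\ell$ nodes meet one with $r_e>\ell/2$. Altogether at most $6N/\ell\le k/100$ nodes are blocked.

At most $2k/3$ nodes meet three or more edges, so $|V|\le0.7k$. Since $\sum_e\tau_e=\operatorname{tr}(GK)=|V|$, at least $k/8$ edges have $\tau_e\le0.8$. At least $k/10$ of these are unprotected.

*Estimates.* Let $\chi$ be the matrix of all the vectors $\chi_e$, so that $\chi\chi^\top=K$. Then $\tau_e=\|\chi^\top G\chi_e\|^2$. Thus $\tau_e$, $\|\alpha_e\|^2$ and $\|\beta_e\|^2$ are squared norms of fixed linear images of $G\chi_e$. By (F5), $O(\Lambda)$ solves estimate all of them within a factor $1\pm0.01$.

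We have $\|G^{1/2}\chi_e\|\le1$, $\|B^\top G^{1/2}\|\le1$ and $\|G\|\le N^8$. So using (F1) in place of exact solves adds an error of at most $N^{-20}$, which is negligible against every threshold below. We also compute $\delta$ by Dijkstra's algorithm and estimate each $U_e$ to within $0.1$.

*Conditions 2 and 3.* Keep the unprotected edges whose estimated $\tau_e$ is at most $0.85$. At least $k/10$ edges remain, and all have $\tau_e\le0.9$. The scales $\Delta_e$ and $U_e$ lie in $[1,N^9]$. Sorting them into dyadic classes gives a set $F_0$ that satisfies condition 2, with $|F_0|\ge ck/\Lambda^2$.

By Proposition 3.4(1) and (3),

$$\sum_{e\in F_0}\|\alpha_e\|^2\le N\Delta,\qquad\sum_{e\in F_0}\|\beta_e\|^2\le12N/U .$$

Discard the top quarter of $F_0$ for each of the two estimated norms. By Markov's inequality, the remaining set $F_1$ satisfies condition 3, and $|F_1|\ge|F_0|/2$.

*Condition 1.* Keep each edge of $F_1$ independently with probability $\theta=c'/\Lambda^3$, obtaining $F_2$. For $e\in F_2$, let $\rho_e=\sum_{e'\in F_2\setminus\{e\}}|Y_{ee'}|$. By (F4),

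$$\mathbb E\sum_{e\in F_2}\rho_e\le C\theta^2\Lambda^2|F_1| .$$

To estimate $\rho_e$, label the edges by distinct strings of $O(\Lambda)$ bits. For each bit position, consider the sum of $|Y_{ee'}|$ over those $e'\in F_2$ that differ from $e$ in that position. It equals $\|\chi_{F'}^\top G\chi_e\|_1$, where $F'$ is one of two fixed subsets of $F_2$. So (F5) estimates it for all $e$ with $O(\Lambda)$ solves. Adding over the positions gives numbers $\hat\rho_e$ with

$$\rho_e\le\hat\rho_e\le C\Lambda\rho_e+0.005 .$$

Let $F=\{e\in F_2:\hat\rho_e\le0.01\}$. A discarded edge has $\rho_e\ge c/\Lambda$. The expected number of discarded edges is therefore at most $C\theta^2\Lambda^3|F_1|$, which is at most $\theta|F_1|/2$ when $c'$ is small. Hence $\mathbb E|F|\ge ck/\Lambda^5$. ∎

### Proof of Proposition 3.6

**Elimination rounds.** At least $k/300$ edges disappear. The chosen nodes are not sources, and each removal is an exact Schur complement. So $f=GBx$ is unchanged on the remaining nodes.

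Let $\pi(i)$ be the neighbour that receives the mass of a removed node $i$. If there is none, put $\pi(i)=o$; in that case $f_i=0$. By the triangle inequality,

$$
\big|\,\|H'x\|-\|Hx\|\,\big|^2\le\sum_{i\text{ removed}}m_i\,(f_i-f_{\pi(i)})^2\le\ell\cdot\frac\ell2\cdot\mathcal E(f)\le\zeta^2t\,\|x\|^2 .
$$

Here we used $m_i\le\ell$, the bound $r_e\le\ell/2$ on inner edges at $i$, the fact that distinct removed nodes share no edge, and (4). The bound on $\|x\|_{\mathcal N'}$ follows.

A new inner edge replaces two inner edges, so its resistance is at most $\ell$. It inherits the shares of both, and the shares at the removed node follow that node's mass. Total mass and total resistance do not increase. So admissibility is preserved.

**Tree rounds.** The tree survives, so the network stays connected. Resistances only decrease or disappear, while masses and protected edges are unchanged. So admissibility is again preserved.

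*The martingale.* Condition on $F$ and order it. Put $s_e=1$ if $e$ is doubled and $s_e=-1$ if it is deleted. Processing $e$ adds $s_e\chi_e\chi_e^\top$ to $K$. Let $G_{<e}$ be the Green matrix just before this step, and let $\tau_e'=\chi_e^\top G_{<e}\chi_e$.

The outcome $s_e=1$ is twice as likely when $e$ is in the tree as when it is not. The outcome $s_e=-1$ excludes $e$ from the tree. By Bayes' rule, given the earlier signs, the tree is distributed as the weighted random spanning tree of the current network. So (F3) gives

$$\Pr(s_e=\pm1\mid\text{earlier signs})=\frac{1\pm\tau'_e}2 .$$

By the Sherman–Morrison formula, the Green matrix changes by

$$-\xi_e\,G_{<e}\chi_e\chi_e^\top G_{<e},\qquad \xi_e=\frac1{s_e+\tau_e'} .$$

We show below that $\tau'_e<1$. Hence the conditional mean of $\xi_e$ is $\frac12-\frac12=0$.

*Stability within the batch.* Let $\mathbf 1_e$ denote a coordinate vector of $\mathbb R^F$. The Woodbury identity gives $G_{<e}\chi_e=G\chi_Fv_e$, where

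$$
v_e=\mathbf 1_e-\big(\mathrm{diag}(s_{<e})+Y_{<e,<e}\big)^{-1}Y_{<e,e}.
$$

The second term is padded with zeros, and $v_e$ depends only on the earlier signs.

Let $O$ be the entrywise absolute value of the off-diagonal part of $Y_{FF}$. It is symmetric, with row sums at most $0.01$. The diagonal entries $s_{e'}+\tau_{e'}$ of the inverted matrix have modulus at least $0.1$. A Neumann series therefore gives $|v_e|\le(I-10\,O)^{-1}\mathbf 1_e$ entrywise. It follows that

$$
\|v_e\|_1\le\frac{10}9,\qquad\sum_{e\in F}v_ev_e^\top\preceq\Big(\frac{10}9\Big)^2I,\qquad\tau_e'\le0.9+0.01\cdot\frac{10}9<0.92 .
\tag{6}
$$

In particular $|\xi_e|\le13$, and each edge of $F$ is deleted with conditional probability at least $0.04$. This proves the bound on the expected number of removed edges.

*Concentration.* Let $\Phi=(H^\top H+tI)^{-1/2}$ and $\tilde\beta=\Phi\beta_F$. Then

$$
(H'-H)\Phi=-\sum_{e\in F}\xi_e\,(\alpha_Fv_e)(\tilde\beta v_e)^\top
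$$

is the final value of a matrix martingale. By (6), both predictable quadratic variations, and the squared norm of every increment, are at most $C\mathcal V$, where

$$
\mathcal V=\max_{e\in F}\|\alpha_e\|^2\,\|\tilde\beta\|^2+\max_{e\in F}\|\Phi\beta_e\|^2\,\|\alpha_F\|^2 .
$$

By Proposition 3.4(2), together with $\Delta_e\ge\Delta/2$ and $\ell\le\sqrt t$,

$$
\|\beta_F^\top x\|^2\le\frac2\Delta\big(2\|x\|\|Hx\|+3\ell\|x\|^2\big)\le\frac8{\Delta\sqrt t}\,\|x\|_{\mathcal N}^2 .
$$

So $\|\tilde\beta\|^2\le8/(\Delta\sqrt t)$. We also have $\|\Phi\|^2\le1/t$, and $\|\alpha_F\|^2\le5U$ by Proposition 3.4(4). With Proposition 3.5(3), this gives

$$
\mathcal V\le\frac{C\Lambda^2N\Delta}k\cdot\frac8{\Delta\sqrt t}+\frac{C\Lambda^2N}{tUk}\cdot5U\le\frac{C\Lambda^2N}{k\sqrt t}.
$$

By (F6), with probability at least $1-N^{-20}$,

$$\|(H'-H)\Phi\|\le C\Lambda^2\Big(\frac N{k\sqrt t}\Big)^{1/2}.$$

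Since $k>k_0=C_2N\Lambda^4/(\zeta^2\sqrt t)$, this is at most $\zeta$ when $C_2$ is large. Hence $\|(H'-H)x\|\le\zeta\|x\|_{\mathcal N}$ for all $x$. ∎

### Proof of Theorem 3.3

While $k>k_0$, each round multiplies the expected number of edges by at most $1-c/\Lambda^5$, where $c$ does not depend on $C_1$. The probability that more than $k_0$ edges remain after $R$ rounds is thus at most $2N(1-c/\Lambda^5)^R$. This is below $N^{-10}$ when $C_1$ is large. Moreover $k_0=O(N\Lambda^{16}/\sqrt t)$.

By Proposition 3.6 and a union bound, the rounds together multiply every $\|x\|_{\mathcal N}$ by a factor in $[(1-\zeta)^R,(1+\zeta)^R]\subset[\frac34,\frac43]$. Each round costs $\tilde O(N)$ plus at most one spanning tree. By (F3), the total cost is $N^{1+o(1)}$. ∎

### Proof of Theorem 1.1

We build the solver required by Proposition 3.1. Let $t$ run through $1,\kappa,\kappa^2,\dots$, up to the first value above $2N$. There are $O(\sqrt\Lambda)$ levels.

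*The level matrices.* For each $h$ and each $t\le2N$, apply Proposition 3.2 and then Theorem 3.3 to $H_h$. In the response of the compressed network, replace $G$ by the operator of (F1), accurate enough to change the response by at most $1$ in norm. Pad the result with zero columns and call it $H_{h,t}$. For $t>2N$ the sets $S_t$ are empty, and we put $H_{h,t}=0$.

Dropping the columns outside $S_t$, compressing, and approximating $G$ each change $tI+H_h^\top H_h$ by at most a constant factor. Therefore

$$
T_t:=tI+\sum_h\omega_hH_{h,t}^\top H_{h,t}\approx tI+T .
$$

Each level is compared directly with $T$, so the constants do not accumulate. In particular,

$$c\,\kappa^{-1}T_{\kappa t}\preceq T_t\preceq C\,T_{\kappa t}.$$

Let $\mathcal S_t$ be the union over $h$ of the source sets at level $t$. These sets decrease with $t$, and $|\mathcal S_t|=\tilde O(N/t)$. The matrix $T_t$ is block diagonal and equals $tI$ outside $\mathcal S_t$. Its block on $\mathcal S_t$ can be applied in time $\tilde O(N/\sqrt t)$.

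*The recursion.* By downward induction we construct symmetric matrices $Z_t$ with $\frac12T_t^{-1}\preceq Z_t\preceq2T_t^{-1}$, block diagonal and equal to $t^{-1}I$ outside $\mathcal S_t$. At the last level, $Z_t=t^{-1}I$. Given $Z_{\kappa t}$, apply (F2) on the block $\mathcal S_t\supseteq\mathcal S_{\kappa t}$, with $O(\sqrt\kappa)$ iterations.

If $\mathrm{cost}(t)$ is the time needed to apply the block of $Z_t$ on $\mathcal S_t$, then

$$
\mathrm{cost}(t)\le C\sqrt\kappa\,\Big(\tilde O(N/\sqrt t)+\mathrm{cost}(\kappa t)\Big).
$$

Unrolling this recursion,

$$
\mathrm{cost}(1)\le\sum_{0\le i\le O(\sqrt\Lambda)}(C\sqrt\kappa)^{i+1}\,\tilde O\big(N\kappa^{-i/2}\big)=\tilde O\big(N\sqrt\kappa\;C^{O(\sqrt\Lambda)}\big)=Ne^{O(\sqrt\Lambda)} .
$$

So $Z_1$ is a solver for $I+T$ of the required cost. The preprocessing consists of $\tilde O(1)$ compressions. It takes time $N^{1+o(1)}$ and fails with probability at most $N^{-2}$. ∎

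## B Background on the imported results

**(F1) Diagonally dominant systems [2, 3].** Let $K$ be symmetric, positive definite and diagonally dominant, with $k=O(N)$ nonzero entries, and let $0<\eta\le\frac12$. In time $\tilde O(k\log(1/\eta))$, with probability at least $1-N^{-20}$, one can construct a symmetric operator $Z$ with $(1-\eta)K^{-1}\preceq Z\preceq K^{-1}$. Applying $Z$ takes the same time. Diagonal rescalings of such matrices, such as $L+\Gamma+\nu I$, are covered as well.

**(F2) Chebyshev iteration (see [2]).** Suppose that $aP^{-1}\preceq Z\preceq a'P^{-1}$ with $a,a'>0$ known. Then $O(\sqrt{a'/a}\,\log(1/\eta))$ products with $P$ and $Z$ apply a fixed symmetric matrix $Z'$ with $(1-\eta)P^{-1}\preceq Z'\preceq(1+\eta)P^{-1}$. In particular $\|Z'y-P^{-1}y\|_P\le\eta\|P^{-1}y\|_P$ for all $y$.

**(F3) Random spanning trees.** By Kirchhoff's theorem, an edge $e$ belongs to the weighted random spanning tree with probability $\tau_e$. On a graph with $k$ edges and arbitrary positive weights, this tree can be sampled to total variation distance $\eta$ in time $k^{1+o(1)}\eta^{-o(1)}$ [18, Theorem 1.2]. We take $\eta=N^{-20}$ and attach a path so that $k=\Theta(N)$. Parallel edges are merged before sampling, and one is then chosen in proportion to its conductance.

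**(F4) Localization [19, Theorem 1.5].** For a weighted graph on $n$ nodes, the matrix with entries $|Y_{ee'}|$ has spectral norm $O(\log^2n)$. Splitting an edge into parallel edges does not change this norm.

**(F5) Sketching.** Fix $N^{O(1)}$ vectors. With probability at least $1-N^{-20}$, their inner products with $O(\Lambda)$ independent Gaussian vectors determine all their squared $\ell_2$ norms within a factor $1\pm0.01$. This is the Johnson–Lindenstrauss lemma, used as in [24]. With the same probability, the median absolute inner product with $O(\Lambda)$ independent Cauchy vectors gives each $\ell_1$ norm within a factor $2$ [25].

**(F6) Matrix Freedman inequality [26, Corollary 1.3].** Let $X_i$ be a martingale difference sequence of $n_1\times n_2$ matrices with $\|X_i\|\le a$. Suppose that $\|\sum_i\mathbb E_{i-1}X_iX_i^\top\|$ and $\|\sum_i\mathbb E_{i-1}X_i^\top X_i\|$ are at most $v$ almost surely. Then, for all $y>0$,

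$$
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge y\Big)\le(n_1+n_2)\exp\Big(-\frac{y^2/2}{v+ay/3}\Big).
$$
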